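# Global moment matching: $K$ power sums of a discrete distribution are worth $K^3$ samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local moment matching estimates a distribution on $S$ symbols, up to permutation, by matching moments separately on many short intervals. We determine what can be learned from the first $K$ *global* moments $\sum_i p_i^k$ alone. For $K<S$, the largest sorted $\ell_1$ distance between two distributions sharing these moments has order $1\wedge\sqrt{S/K^3}$, and it is asymptotic to $\pi\sqrt{S/(2K^3)}$ when $K\ll S\ll K^3$. Polynomial approximation gives only $O(\sqrt S/K)$; the improvement comes from the integrality of multiplicities. For entropy and fractional power sums, the ambiguity is the minimax bias with $n\ln n$ replaced by $K^3$. Given $n$ samples from a large alphabet, global moment matching attains the minimax rate if and only if $K\gtrsim(n\ln n)^{1/3}$.

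## 1. Introduction and Main Results

Let $P=(p_1,\dots,p_S)$ belong to the probability simplex $\mathcal M_S$, and let $P^<$ be its sorted version. The *global moments* of $P$ are the power sums $m_k(P)=\sum_ip_i^k$. Write $P\sim_KQ$ if $m_k(P)=m_k(Q)$ for $1\le k\le K$. We are interested in the ambiguity that these moments leave,
$$
\omega(S,K)\triangleq\sup\big\{\|P^<-Q^<\|_1:\ P,Q\in\mathcal M_S,\ P\sim_KQ\big\},
$$
and in what happens when they must be estimated from samples. Newton's identities give $\omega(S,K)=0$ for $K\ge S$.

There are three reasons to study this quantity.

1. Global moments have unbiased estimates, namely the normalized numbers of $k$-fold collisions in a sample. Computing them requires no partition of the alphabet.
2. They are equivalent to the Rényi entropies of integer order. For the spectrum of a quantum state they are the traces $\operatorname{tr}\rho^k$, from which one tries to recover the spectrum or the entropy (Życzkowski, 2003; Johri et al., 2017).
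3. The local moment matching (LMM) estimator of Han, Jiao and Weissman (2018) rests on the premise that global moments are inadequate. Those authors support the premise with a thought experiment, and do not quantify the loss.

Earlier work follows two lines. The first matches moments on one interval and appeals to polynomial approximation. Two probability measures on $[0,1]$ with $K$ common moments are within $O(1/K)$ in Wasserstein distance (Kong and Valiant, 2017; Tian et al., 2017), and this survives a considerable amount of noise (Musco et al., 2025). In our normalization, the pointwise Jackson inequality gives $\omega(S,K)\lesssim\sqrt S/K$. We know of no better bound in the literature.

The second line first groups symbols by approximate probability. In this way Han, Jiao and Weissman (2018) obtained the minimax rate $\sqrt{S/(n\ln n)}$ for estimating $P^<$ from $n$ samples when $n^{1/3+\delta}\le S\lesssim n\ln n$. Han and Shiragur (2021) replaced the hard grouping by smoothed local moments. Recent algorithms for quantum spectrum estimation also separate large and small eigenvalues before matching moments (Pelecanos et al., 2025, 2026). Neither line settles the following.

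**Question 1.** *How well do $K$ global moments determine the sorted distribution and its symmetric functionals? Can global moment matching attain the minimax rate, and how many moments does it need?*

Our first theorem determines $\omega$, including its leading constant.

**Theorem 1.** *For all $1\le K<S$,*
$$
\omega(S,K)\asymp1\wedge\sqrt{\frac S{K^3}}.
$$
*If $S/K\to\infty$ and $S/K^3\to0$, then*
$$
\omega(S,K)=(1+o(1))\,\pi\sqrt{\frac S{2K^3}}.
$$

**Corollary 1.** *For $\varepsilon$ below a universal constant, the number of global moments needed to determine every $P^<$ within $\varepsilon$ has order $S\wedge(S/\varepsilon^2)^{1/3}$.*

Jackson's inequality would ask for $(S/\varepsilon^2)^{1/2}$ moments. The comparison between $K$ moments and $K^3$ samples also holds at each individual distribution.

**Theorem 2.** *If $P\sim_KQ$, then, with a universal constant $C$,*
$$
\|P^<-Q^<\|_1\le C\sum_i\Big(p_i\wedge\sqrt{\frac{p_i}{K^3}}\Big).
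$$

The right side involves neither $Q$ nor $S$. When $\max_ip_i\le1/2$, it has the order of the expected $\ell_1$ error of the empirical distribution of $K^3$ samples (Berend and Kontorovich, 2013).

Now let $N=(N_1,\dots,N_S)$ be the histogram of $n\ge2$ independent samples from $P$. Its *collision counts* are $C_k=\sum_i\binom{N_i}k$, and $C_k/\binom nk$ is unbiased for $m_k(P)$ when $k\le n$. The analysis of LMM uses a set of moment constraints that the truth probably satisfies, and it covers an arbitrary feasible solution. We define the global counterpart in the same way.

A *matching rule of order $K$* maps $(C_1,\dots,C_K)$ to a nonempty set $\mathcal F\subset\mathcal M_S$ with two properties:

- Membership of $Q$ in $\mathcal F$ depends only on $m_1(Q),\dots,m_K(Q)$.
- For every $P$, we have $\mathbb P_P(P\in\mathcal F)\ge1/2$.

Let $R_K(n,S)$ be the infimum over such rules of $\sup_P\mathbb E_P\sup_{Q\in\mathcal F}\|Q^<-P^<\|_1$.

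**Theorem 3.** *Fix $\delta>0$. For $n^{1/3+\delta}\le S\le n\ln n$ and all $K\ge1$,*
$$
R_K(n,S)\asymp_\delta1\wedge\sqrt{\frac S{K^3\wedge n\ln n}}.
$$

Thus, whenever the minimax risk tends to zero in this range, global moment matching attains its order exactly when $K\gtrsim(n\ln n)^{1/3}$. Locality can be dispensed with, but the degree must then be polynomial in $n$, whereas LMM uses degree $O(\ln n)$.

The converse in Theorem 3 concerns matching rules. We do not claim it for arbitrary functions of the exact integers $C_1,\dots,C_K$, which might exploit their arithmetic. We also make no claim of computational efficiency.

Section 2 develops the two main tools and defines the estimator. Section 3 treats entropy and fractional power sums. Upper bounds are proved in Appendix A and lower bounds in Appendix B. Appendices C and D contain the cited results and the remaining proofs.

*Notation:* $\mathsf{Poly}_d$ denotes the polynomials of degree at most $d$, and $\xi\perp\mathsf{Poly}_d$ means $\int g\xi\,dx=0$ for all of them. We write $a\wedge b$ and $a\vee b$ for the minimum and maximum, $V(g)=\int_{\mathbb R}|dg|$ for total variation, and $\hat g(t)=\int e^{-itz}g(z)\,dz$. The constants $c,C$ and those implicit in $\lesssim,\asymp$ are universal, apart from dependence on fixed parameters $\alpha,\delta,\epsilon$.

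## 2. Estimator Construction

### 2.1 Moments and Integer-Valued Step Functions

Given $P,Q\in\mathcal M_S$, index both in decreasing order and put
$$
\Delta=\|P^<-Q^<\|_1,\qquad r_i=p_i\vee q_i,\qquad\xi(x)=\#\{i:p_i>x\}-\#\{i:q_i>x\}.
$$
We call $\xi$ the *counting function* of the pair. It vanishes outside $[0,1]$. The two index sets in its definition are nested. Hence, at each $x$, the nonzero terms of $\xi(x)=\sum_i\big(\mathbb 1(x<p_i)-\mathbb 1(x<q_i)\big)$ have a common sign. It follows that, for absolutely continuous $f$,
$$
\|\xi\|_1=\Delta,\qquad\sum_i\big(f(p_i)-f(q_i)\big)=\int f'\xi\,dx.\tag{1}
$$
In particular, $P\sim_KQ$ if and only if $\xi\perp\mathsf{Poly}_{K-1}$. The correspondence can be reversed.

**Lemma 1.** *Let $\xi\ne0$ be an integer-valued step function supported on $[0,1]$, with $\xi\perp\mathsf{Poly}_{K-1}$ and $V(\xi)\le2S$. Put $T=\frac12\int x\,|d\xi|$. Then $x\mapsto\xi(Tx)$ is, almost everywhere, the counting function of a pair $P\sim_KQ$ in $\mathcal M_S$.*

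LMM converts a measure into a vector by a randomized discretization, which preserves moments only in expectation. We need a discretization that preserves them exactly. It comes from applying Markov's theorem on bounded densities (Krein and Nudel'man, 1977) to a fractional part.

**Lemma 2.** *For every bounded measurable $\xi_0$ on $[0,1]$ there is a set $E\subset[0,1]$, whose indicator has at most $K$ jumps in $(0,1)$, such that $\xi=\lfloor\xi_0\rfloor+\mathbb 1_E$ satisfies*
$$
|\xi-\xi_0|\le1,\qquad\xi-\xi_0\perp\mathsf{Poly}_{K-1}.
$$

This rounding adds $O(K)$ symbols. Their total mass is affordable if the whole construction is placed in an interval of length $O(1/K)$. There, polynomials of degree $K$ resolve distances of order $K^{-3}$ near the origin, which explains the exponent in the lower bounds.

### 2.2 From Moment Matching to a Spectral Gap

All the upper bounds rest on one fact. In the variable $\sqrt x$, a match of $K$ moments nearly annihilates every frequency up to order $K^{3/2}$. Define
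$$
\kappa(\gamma)=\inf_{u\ge0}\exp(\gamma\sinh u-u).
$$
This function is nondecreasing, and $\kappa(\gamma)<1$ for $\gamma<1$. Taking $e^u=(2/\gamma)\vee1$ shows that $\kappa(\gamma)\le e\gamma/2$.

**Lemma 3.** *Let $P\sim_KQ$ and $B\ge\sum_{i\le K+1}r_i$. For every $t\ge0$,*
$$
\Big|\int\cos(t\sqrt x)\,\xi(x)\,dx\Big|\le\Delta\cdot\kappa\Big(t\sqrt{\frac B{2K^3}}\Big)^{2K}.
$$

The proof bounds the integral by the amplitude of a wave that has crossed $2K$ links of a Jacobi matrix with off-diagonal entries $a_j$. The crossing takes time about $\sum_j1/(2a_j)$. A trace identity gives $\sum_ja_j^2\le B$, so this time is at least $\sqrt{2K^3/B}$. We make this rigorous with the exponential weights of Combes and Thomas (1973).

We will often use an integrated form of the lemma. By (1),
$$
D(t)\triangleq\sum_i\big(\cos(t\sqrt{q_i})-\cos(t\sqrt{p_i})\big)=\frac t2\int_0^t\!\int\cos(s\sqrt x)\,\xi(x)\,dx\,ds.
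$$
The choice $B=2$ is always allowed, so
$$
|D(t)|\le\frac{\Delta t^2}2\Big(\frac{2t^2}{K^3}\Big)^K.\tag{2}
$$

### 2.3 Final Estimator

For a histogram $N'$ and $Q\in\mathcal M_S$, let
$$
W(N',Q)=\sum_{j\ge0}\Big|\#\{i:N'_i>j\}-\sum_i\mathbb P\big(\mathsf{Poi}(nq_i)>j\big)\Big|.
$$
The estimator has two steps.

1. From $C_1,\dots,C_K$, form the set $\mathcal H$ of all $N'\in\mathbb Z_{\ge0}^S$ with these collision counts.
2. Minimize $W(N',Q)$ over $\mathcal H\times\mathcal M_S$, and return the second component $\hat P$ of a minimizer.

The estimator has no tuning parameter and does not split the sample. The set $\mathcal H$ contains $N$, and each of its members satisfies $N'/n\sim_KN/n$. The second step is a Poisson analogue of minimum Wasserstein deconvolution (Rigollet and Weed, 2019).

**Theorem 4.** *For every $\epsilon\in(0,1)$ and all $n\ge2$, $S$ and $K$,*
$$
\sup_{P\in\mathcal M_S}\mathbb E_P\|\hat P^<-P^<\|_1\le C_\epsilon\Big(\sqrt{\frac S{K^3\wedge n\ln n}}+n^{\epsilon-1/3}\Big).
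$$

At the order where this bound stops improving, the collision counts stop losing information altogether.

**Proposition 1.** *If $K\ge C(n\ln n)^{1/3}$, then $C_1,\dots,C_K$ determine the histogram up to permutation.*

## 3. Applications in Symmetric Functional Estimation

For a symmetric functional $F$, let $\omega_F(S,K)$ be the supremum of $|F(P)-F(Q)|$ over pairs $P\sim_KQ$ in $\mathcal M_S$. The best reconstruction of $F(P)$ from $K$ moments is the midpoint of its feasible values. Its worst-case error is exactly $\omega_F/2$.

We consider the entropy $H(P)=\sum_ip_i\ln(1/p_i)$ and the power sums $F_\alpha(P)=\sum_ip_i^\alpha$.

**Theorem 5.** *For $S\ge2K$ and fixed $\alpha\in(0,1)$,*
$$
\omega_H(S,K)\asymp\ln\Big(1+\frac S{K^3}\Big),\qquad\omega_{F_\alpha}(S,K)\asymp\frac S{(S\vee K^3)^\alpha}.
$$

With $n$ samples, the minimax bias terms for these functionals are $S/(n\ln n)$ and $S/(n\ln n)^\alpha$ (Jiao et al., 2015; Wu and Yang, 2016). The substitution $K^3\leftrightarrow n\ln n$ is therefore the same as for the sorted distribution. In particular, the Rényi entropies of orders $2,\dots,K$ determine the Shannon entropy within $o(1)$ if and only if $K\gg S^{1/3}$.

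## Appendix A. Upper Bounds and Estimator Analysis

### A.1 Upper Bound in Theorem 1

Let $P\sim_KQ$ and fix $\gamma\in(0,1)$. Take any $B\in[1/K,3]$ allowed in Lemma 3, and set $\sigma=\gamma\sqrt{2K^3/B}$. Define
$$
\eta(z)=|z|\,\xi(z^2)=\sum_i\eta_i(z),\qquad\eta_i(z)=|z|\big(\mathbb 1(z^2<p_i)-\mathbb 1(z^2<q_i)\big).
$$
Then $\eta$ is supported on $[-1,1]$, and
$$
\|\eta\|_1=\Delta,\quad\|\eta_i\|_1=|p_i-q_i|,\quad V(\eta_i)\le4\sqrt{r_i},\quad\hat\eta(t)=\int\cos(t\sqrt x)\,\xi(x)\,dx.
$$

Let $\chi_\sigma$ be the kernel of Lemma 6. Fourier inversion and Lemma 3 give $\|\eta*\chi_\sigma\|_\infty\le C\sigma\kappa(\gamma)^{2K}\Delta$. The integral of $|\eta*\chi_\sigma|$ over $|z|>2$ is at most $\Delta\int_{|u|>\sigma}|\chi|$. Since $\gamma K^{3/2}/2\le\sigma\le2K^2$, we obtain $\|\eta*\chi_\sigma\|_1=o(1)\Delta$ as $K\to\infty$, uniformly in $S,P,Q,B$. Hence, by Lemma 6,
$$
(1-o(1))\Delta\le\sum_ie_i,\qquad e_i\triangleq\|\eta_i-\eta_i*\chi_\sigma\|_1\le\frac{2\pi\sqrt{r_i}}\sigma\wedge C|p_i-q_i|.\tag{3}
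$$

Now take $B=B_0+1/K$, where $B_0=\sum_{i\le K+1}r_i$. As $\sum_ir_i=1+\Delta/2$, the Cauchy–Schwarz inequality gives
$$
\sum_i\sqrt{r_i}\le\sqrt{2(K+1)}+\sqrt{S(1+\Delta/2-B_0)}.
$$
Also, $2\sqrt{B(1+\Delta/2-B_0)}\le1+\Delta/2+1/K$. Substituting in (3),
$$
\Delta\le(1+o(1))\frac\pi{\gamma\sqrt{2K^3}}\Big(\big(1+\tfrac\Delta2+\tfrac1K\big)\sqrt S+C\sqrt K\Big).
$$
Since $\Delta\le2$ and $K<S$, this yields $\Delta\lesssim\sqrt{S/K^3}$ for large $K$. For bounded $K$ that bound is trivial. If $K\ll S\ll K^3$, then $\Delta\to0$, and letting $\gamma\uparrow1$ gives the sharp upper bound. ∎

### A.2 Proof of Theorem 2

The sum $\Lambda=\sum_i\big(p_i\wedge\sqrt{p_i/K^3}\big)$ is at least $K^{-3/2}$, so we may assume that $K$ is large. Apply (3) with $B=2$ and $\gamma=1/2$, so that $\sigma=K^{3/2}/2$. Put $t=\sigma/(16\pi)$, and divide the indices into three classes.

1. If $q_i\le2p_i$, then $e_i\lesssim p_i\wedge(\sqrt{p_i}/\sigma)$. These indices contribute $O(\Lambda)$.
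2. If $q_i>2p_i$ and $t\sqrt{q_i}\ge1$, then $e_i\le q_i/8\le|p_i-q_i|/4$. These contribute at most $\Delta/4$.
3. If $q_i>2p_i$ and $t\sqrt{q_i}<1$, then $e_i\lesssim q_i\le3t^{-2}(1-\cos(t\sqrt{q_i}))$. By (2), these contribute at most a constant times
$$
t^{-2}\sum_i\big(1-\cos(t\sqrt{p_i})\big)+t^{-2}|D(t)|\lesssim\sum_i(p_i\wedge t^{-2})+2^{-K}\Delta\lesssim\Lambda+2^{-K}\Delta.
$$

For large $K$, the multiples of $\Delta$ are absorbed by the left side of (3). ∎

### A.3 Upper Bounds in Theorem 5

For $t^2\le K^3/4$, inequality (2) gives $|D(t)|\le4K^32^{-K}\,t^4/K^6$. For larger $t$ we use $|D(t)|\le2S$. In both cases $|D(t)|\lesssim St^4/K^6$.

Let $L(s)=\sum_i(e^{-sq_i}-e^{-sp_i})$. Then $L(s)=\mathbb ED(\sqrt{2s}\,Z)$ for a standard normal $Z$. Moreover, $\sum_i(1-e^{-sp_i})$ and $\sum_i(1-e^{-sq_i})$ both lie in $[0,S\wedge s]$. Therefore
$$
|L(s)|\lesssim\frac{Ss^2}{K^6}\wedge s\wedge S.
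$$
The standard integral representations of $x^\alpha$ and $x\ln(1/x)$ give
$$
F_\alpha(P)-F_\alpha(Q)=\frac\alpha{\Gamma(1-\alpha)}\int_0^\infty\frac{L(s)}{s^{1+\alpha}}\,ds,\qquad H(P)-H(Q)=\int_0^\infty\frac{L(s)}{s^2}\,ds.
$$
Splitting at $s=K^3$ bounds these by $O(S/K^{3\alpha})$ and $O(S/K^3)$, which suffices when $S\le K^3$.

When $S>K^3$, use $0\le F_\alpha\le S^{1-\alpha}$. For the entropy, splitting at $K^6/S$ and at $S$ gives $O(1+\ln(S/K^3))$. ∎

### A.4 Proof of Theorem 4

We use two lemmas, both proved in Appendix D.

**Lemma 4.** *For every $P$, we have $\mathbb E_PW(N,P)\lesssim n^{2/3}$.*

The second is a Poisson approximation of Lipschitz functions, in the spirit of Han and Shiragur (2021). Its third property is what allows the use of global moments.

**Lemma 5.** *Let $f$ be 1-Lipschitz on $[0,\infty)$ and vanish beyond $2n$, and let $\sigma\ge1$. There is a function $\phi:\mathbb Z_{\ge0}\to\mathbb R$ such that:*

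1. *$|\mathbb E\phi(\mathsf{Poi}(\lambda))-f(\lambda)|\lesssim\sqrt\lambda/\sigma+1/\sigma^2$ for all $\lambda\ge0$;*
2. *$|\phi(j+1)-\phi(j)|\lesssim e^{\sigma^2/4}$ for all $j$;*
3. *$\phi(j)=\int_{-\sigma}^\sigma\cos(v\sqrt j)\,\mu(dv)$ for a signed measure with $\|\mu\|\lesssim\sigma e^{\sigma^2}n^{3/2}$.*

Let $(N',\hat P)$ be the minimizer, so that $W(N',\hat P)\le W(N,P)$.

Suppose first that $K^3<4n$. The quantity $W(N',Q)$ is the Wasserstein distance between $\sum_i\delta_{N_i'}$ and $\sum_i\mathsf{Poi}(nq_i)$. The latter measure is within $\sum_i\sqrt{nq_i}\le\sqrt{Sn}$ of $\sum_i\delta_{nq_i}$. Passing from $\hat P$ to $N'/n$, then to $N/n$, and then to $P$, we find
$$
\|\hat P^<-P^<\|_1\le2\sqrt{S/n}+\frac{2W(N,P)}n+\omega(S,K).
$$
Lemma 4 and Appendix A.1 finish this case.

Suppose now that $K^3\ge4n$. We may assume $\epsilon\ln n\ge1$. Set $\sigma^2=(K^3/4n)\wedge\epsilon\ln n$.

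By (1), some $f$ as in Lemma 5 satisfies $n\|\hat P^<-P^<\|_1=\sum_i\big(f(np_i)-f(n\hat p_i)\big)$. Take the corresponding $\phi$. Apply (2) to the pair $N/n\sim_KN'/n$ at frequencies $t=v\sqrt n$ with $|v|\le\sigma$. Property 3 then gives
$$
\Big|\sum_i\big(\phi(N_i)-\phi(N_i')\big)\Big|\le\|\mu\|\,n\sigma^22^{-K}\lesssim1,
$$
because $K\ge n^{1/3}$ and $\sigma^2\le\ln n$. Property 2 and summation by parts give
$$
\Big|\sum_i\phi(N_i)-\sum_i\mathbb E\phi(\mathsf{Poi}(np_i))\Big|\lesssim n^\epsilon\,W(N,P),
$$
and the same bound holds for $(N',\hat P)$. Adding property 1, we obtain the deterministic inequality
$$
\|\hat P^<-P^<\|_1\lesssim\sqrt{\frac S{n\sigma^2}}+\frac S{n\sigma^2}+\frac{n^\epsilon W(N,P)+1}n.
$$
The loss never exceeds $2$, so the second term can be dropped. Taking expectations and using Lemma 4 completes the proof. ∎

### A.5 Upper Bound in Theorem 3

Let $r$ be the maximum risk of $\hat P$. Theorem 4 with $\epsilon=(\delta\wedge1)/4$ gives $r\lesssim\sqrt{S/(K^3\wedge n\ln n)}$ in the stated range.

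Let $\mathcal F$ consist of all $Q$ such that $Q\sim_KQ'$ for some $Q'$ within sorted distance $2r$ of $\hat P$. By Markov's inequality this is a matching rule. Its risk is at most $2\wedge(3r+\omega(S,K))$. ∎

## Appendix B. Lower Bounds

In this appendix we write $x=\sin^2(\theta/2)$ with $\theta\in[0,\pi]$. Polynomials of degree $d$ in $x$ are then the even trigonometric polynomials of degree $d$. We put $\langle g\rangle=\pi^{-1}\int_0^\pi g\,d\theta$.

### B.1 The Sharp Constant

Let $K\ll S\ll K^3$ and fix $\delta\in(0,1)$. Put $M=(1-\delta)S/K$, so that $1\ll M\ll K^2$. Choose an integer $d$ with $\sqrt M\ll d\ll K$, and let $J=K+d+1$ and $\theta_0=\sqrt{2/M}$.

**A fractional solution.** Let $\psi$ be the Jackson kernel. It is a nonnegative even trigonometric polynomial of degree at most $d$, with mean one and $\psi(t)\lesssim d(1+d|t|)^{-4}$ on $[-\pi,\pi]$. Define
$$
w=\frac M2\big(\psi(\theta-\theta_0)+\psi(\theta+\theta_0)\big),\qquad\xi_0=w\cdot\operatorname{sgn}\sin J\theta.
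$$
For $g\in\mathsf{Poly}_{K-1}$, the sine polynomial $gw\sin\theta$ has degree below $J$. The function $\operatorname{sgn}\sin J\theta$ has no frequency below $J$. Thus $\xi_0\perp\mathsf{Poly}_{K-1}$.

The second moment of $\psi$ is $O(d^{-2})=o(\theta_0^2)$. Consequently,
$$
\langle w\rangle=M,\qquad\langle xw\rangle=\frac12+o(1),\qquad\int_0^1w\,dx=\frac\pi2\langle w\sin\theta\rangle=(1+o(1))\,\pi\sqrt{M/2}.\tag{4}
$$
Let $\xi=\lfloor\xi_0\rfloor+\mathbb 1_E$ be given by Lemma 2. Then $\xi\perp\mathsf{Poly}_{K-1}$ and $\|\xi\|_1=(1+o(1))\pi\sqrt{M/2}$. To apply Lemma 1, we account for three kinds of jumps.

**Jumps at the nodes.** Let $x_j=\sin^2(j\pi/2J)$ for $0\le j\le J$. The jump of $\lfloor\xi_0\rfloor$ at $x_j$ is at most $2w(x_j)+1$, and at most $w(x_j)+1$ at the two endpoints. The trapezoidal rule in $\theta$ is exact for degrees below $2J$. These jumps therefore contribute at most $2JM+J+1$ to $V(\xi)$. Their contribution to $\int x|d\xi|$ is at most
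$$
2J\langle xw\rangle+\sum_jx_j=\tfrac32K+o(K).
$$

**Jumps between the nodes.** These have size one and occur where $w$ is an integer. Since $w$ has at most $d$ intervals of monotonicity, they number at most $\int_0^1|dw|+d$, and their positions sum to at most $\int_0^1x|dw|+d$. Bernstein's inequality in $L^1$ and (4) give
$$
\int_0^1|dw|\le\pi dM,\qquad\int_0^1x|dw|\le\pi(d+1)\langle xw\rangle+\int_0^1w\,dx=o(K).
$$

**Jumps of $\mathbb 1_E$.** There are at most $K+2$ of them. We show that their positions sum to at most $K/2+o(K)$.

On $I_j=(x_{j-1},x_j)$ we have $(-1)^{j-1}\xi\ge0$ almost everywhere. So $\xi$ is nonzero on a set of positive measure in at least $K+1$ of these $J$ intervals. Otherwise some polynomial of degree below $K$ would match its sign, contradicting orthogonality. Furthermore, $w\ge1$ only where $|\theta-\theta_0|\lesssim(M/d^3)^{1/4}=o(1)$. Call $I_j$ *good* if $w<1$ on it and $\xi$ does not vanish almost everywhere on it. All but $o(K)$ intervals are good.

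On a good interval, almost everywhere, $\xi=\mathbb 1_E$ if $j$ is odd and $\xi=\mathbb 1_E-1$ if $j$ is even. We can therefore choose a continuity point $u_j\in I_j$ of $\mathbb 1_E$ with value $1$ for odd $j$ and value $0$ for even $j$. Each pair of consecutive good intervals forces a jump in $(u_j,u_{j+1})$, at a position below $x_{j+1}$.

This accounts for $K-o(K)$ distinct jumps, whose positions sum to at most $\sum_jx_j=K/2+o(K)$. The remaining $o(K)$ jumps have positions at most one.

**Conclusion.** In total, $V(\xi)\le(2+o(1))KM\le2S$ and $T\le(1+o(1))K$. Lemma 1 gives
$$
\omega(S,K)\ge\frac{\|\xi\|_1}T\ge(1-o(1))\,\pi\sqrt{\frac{(1-\delta)S}{2K^3}}.
$$
Letting $\delta\downarrow0$ completes the proof of the asymptotic formula. ∎

### B.2 The Remaining Ranges in Theorem 1

By B.1, there is a constant $C_0$ such that $\omega(S,K)\ge\sqrt{S/K^3}$ whenever $C_0K\le S\le K^3/C_0$.

The function $\omega$ is nonincreasing in $K$. If $S>K^3/C_0$ and $S$ is large, increasing $K$ to $\lceil(C_0S)^{1/3}\rceil$ shows that $\omega(S,K)\gtrsim1$.

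If $K<S<C_0K$, or if $S$ is bounded, take
$$
p_i=\frac2S\sin^2\frac{\pi i}S,\qquad q_i=\frac2S\sin^2\frac{\pi(i+1/2)}S,\qquad1\le i\le S.\tag{5}
$$
Summation over roots of unity shows that these are probability vectors with $P\sim_{S-1}Q$. Their counting function has modulus one on $(0,2/S)$. Hence $\omega(S,K)\ge2/S$, which has the required order. ∎

### B.3 Lower Bounds in Theorem 5

For a bounded function $\xi$ on $[0,1]$ with $\int\xi=0$, and for $0<\alpha\le1$, define
$$
G_\xi(s)=\int\frac{\xi(x)}{x+s}\,dx,\qquad I_\alpha(\xi)=\int_0^\infty s^{\alpha-1}G_\xi(s)\,ds.
$$
By (1), the pair produced by Lemma 1 satisfies
$$
F_\alpha(P)-F_\alpha(Q)=\frac{\alpha\sin\pi\alpha}{\pi T^\alpha}I_\alpha(\xi)\quad(\alpha<1),\qquad H(P)-H(Q)=\frac{I_1(\xi)}T.\tag{6}
$$

Assume first that $K$ exceeds a large constant $K_0(\alpha)$. Let $x_j=\sin^2(j\pi/2K)\asymp j^2/K^2$ and $h=x_1$. Put
$$
U(x)=\frac{\sin\theta\sin K\theta}{4K}=x\prod_{j=1}^K\Big(1-\frac x{x_j}\Big).
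$$
Then $|U'(x_j)|\ge1/2$ for $0\le j\le K$, and $|U(x)|\asymp|x|$ on $[-h,h/2]$. With a small constant $c$, set
$$
M=c(S\wedge K^3),\qquad\tau=\frac{S\wedge K^3}{4S},\qquad\Pi(x)=(x-\tau h)(x-h/2)U(x).
$$
Consider the signed measure
$$
\nu=Mh^2\sum_{y:\,\Pi(y)=0}\frac{\delta_y}{\Pi'(y)}.
$$
It is a multiple of a divided difference on $K+3$ points, so it annihilates $\mathsf{Poly}_{K+1}$. Its masses are $O(M/\tau)$ at $0$ and $\tau h$, $O(M)$ at $h/2$, and $O(M/j^4)$ at $x_j$ for $j\ge1$. For small $c$, it follows that
$$
\|\nu\|\le S/2,\qquad\int x\,d|\nu|\lesssim Mh\lesssim K.
$$

Let $\xi_0(x)=\nu((x,\infty))$, and obtain $\xi$ from Lemma 2. Rounding adds at most $2K+5$ to each of $\int|d\xi_0|$ and $\int x|d\xi_0|$. Hence $V(\xi)\le2S$ and $T\lesssim K$.

Partial fractions give $G_{\xi_0}'(s)=-Mh^2/\Pi(-s)$, which has constant sign for $s>0$. Therefore
$$
|I_\alpha(\xi_0)|=\frac1\alpha\int_0^\infty\frac{Mh^2s^\alpha}{|\Pi(-s)|}\,ds\gtrsim Mh\int_0^h\frac{s^{\alpha-1}}{s+\tau h}\,ds\gtrsim\begin{cases}Mh^\alpha\tau^{\alpha-1},&\alpha<1,\\Mh\ln(1+1/\tau),&\alpha=1.\end{cases}\tag{7}
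$$

It remains to control $\rho=\xi-\xi_0$. Let $A(x)=\cos K\theta$, viewed as a polynomial in $x$. Then $(A(-s)-A(x))/(x+s)\in\mathsf{Poly}_{K-1}$, and $A(-s)\gtrsim(1+K^2s)^2$. Since $|\rho|\le1$ and $\rho\perp\mathsf{Poly}_{K-1}$,
$$
|G_\rho(s)|=\frac1{A(-s)}\Big|\int\frac{A(x)\rho(x)}{x+s}\,dx\Big|\lesssim\frac{\ln(1+1/s)}{(1+K^2s)^2}.
$$
Thus $|I_\alpha(\rho)|\lesssim h^\alpha\ln K$. This is negligible compared with (7), because $M\gtrsim K$. In particular $\xi\ne0$, so Lemma 1 applies. Substituting (7), $T\lesssim K$ and $h\asymp K^{-2}$ in (6) gives both lower bounds.

If $K\le K_0$ and $S\ge2K_0+2$, use monotonicity in $K$. For the finitely many remaining cases, only positivity is needed. For the pair (5), the difference $\prod_i(s+p_i)-\prod_i(s+q_i)$ is a nonzero constant. Hence $G_\xi(s)=\sum_i\ln\frac{s+p_i}{s+q_i}$ never vanishes, and $I_\alpha(\xi)\ne0$. ∎

### B.4 Lower Bound in Theorem 3

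If $P\sim_KQ$, then $P\in\mathcal F$ implies $Q\in\mathcal F$. Hence $R_K(n,S)\ge\omega(S,K)/2$.

Choosing any element of $\mathcal F$ gives an estimator, so Lemma 8 also yields $R_K(n,S)\gtrsim\sqrt{S/(n\ln n)}$.

For $K<S$, these two bounds and Theorem 1 give the claim. For $K\ge S$ we have $K^3\gtrsim n\ln n$, and the second bound suffices. ∎

## Appendix C. Auxiliary Lemmas

**Lemma 6** (best band-limited approximation of a step; see Vaaler, 1985). *There is $\chi\in L^1(\mathbb R)$, with $\hat\chi$ supported on $[-1,1]$, such that $R(z)=\mathbb 1(z>0)-\int_{-\infty}^z\chi$ has $\|R\|_1=\pi/2$.*

Write $\chi_\sigma(z)=\sigma\chi(\sigma z)$. For compactly supported $g$ of bounded variation, $g-g*\chi_\sigma=R(\sigma\,\cdot)*dg$. So the lemma gives
$$
\|g-g*\chi_\sigma\|_1\le\frac{\pi V(g)}{2\sigma}.
$$

**Lemma 7** (Buhrman et al., 1999). *For every integer $L\ge1$ and $\varepsilon\in(0,1/2)$, there is a polynomial $u$ of degree $O(\sqrt{L\ln(1/\varepsilon)})$ with $u(0)=1$ and $|u(l)|\le\varepsilon$ for $l=1,\dots,L$.*

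**Lemma 8** (Han, Jiao and Weissman, 2018). *If $n\gtrsim S/\ln S$, then every estimator $\tilde P$ based on $n$ samples satisfies*
$$
\sup_{P\in\mathcal M_S}\mathbb E_P\|\tilde P-P^<\|_1\gtrsim\sqrt{\frac S{n\ln n}}.
$$

## Appendix D. Proofs of the Main Lemmas

### D.1 Proof of Lemma 1

Form two lists. For each unit of a downward jump at $x>0$, put $x$ in the first list. For each unit of an upward jump at $x>0$, put $x$ in the second. The counting function of these lists is $\xi$.

Their lengths $a,b$ satisfy $a-b=\xi(0+)$ and $a+b+|\xi(0+)|=V(\xi)$. Thus $a\vee b\le S$. By (1) their first $K$ power sums agree, and in particular each list sums to $T$. Divide by $T$ and pad with zeros. ∎

### D.2 Proof of Lemma 2

Consider the measurable functions $\rho:[0,1]\to[0,1]$ whose moments of orders $0,\dots,K-1$ equal those of $\xi_0-\lfloor\xi_0\rfloor$. By weak-* compactness, one of them maximizes $\int x^K\rho$.

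Its moment vector in $\mathbb R^{K+1}$ lies on the boundary of the convex set of moment vectors of all $[0,1]$-valued functions. A supporting hyperplane gives a nonzero $g\in\mathsf{Poly}_K$ such that $\rho$ maximizes $\int g\rho$ among all these functions. Hence $\rho=\mathbb 1(g>0)$ almost everywhere. Take $E=\{x\in[0,1]:g(x)>0\}$. ∎

### D.3 Proof of Lemma 3

Assume $\Delta>0$, and denote the integral in the lemma by $I$.

**Step 1: reduction to $K+1$ points.** Under the probability density $|\xi|/\Delta$, the vector
$$
\operatorname{sgn}\xi(x)\cdot\big(1,x,\dots,x^{K-1},\cos(t\sqrt x)\big)
$$
has mean $(0,\dots,0,I/\Delta)$. The mean of a bounded random vector lies in the convex hull of its range. So some probability measure on a finite subset of $\{x>0:\xi(x)\ne0\}$ gives the same mean.

The probability weights on this subset for which the first $K$ coordinates have mean zero form a polytope. The modulus of the mean of the last coordinate is maximized at a vertex, and a vertex has at most $K+1$ nonzero weights. On the other hand, a nonzero signed measure annihilating $\mathsf{Poly}_{K-1}$ changes sign at least $K$ times.

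We obtain points $0<\tau_0<\dots<\tau_K$, positive weights $v_j$ summing to one, and alternating signs $s_j=\operatorname{sgn}\xi(\tau_j)$, such that
$$
\sum_jv_js_j\tau_j^k=0\quad(0\le k<K),\qquad|I|\le\Delta\Big|\sum_jv_js_j\cos(t\sqrt{\tau_j})\Big|.\tag{8}
$$

**Step 2: integrality.** Since $\xi(\tau_j)\ne0$, the point $\tau_j$ lies in $[p_i\wedge q_i,\,p_i\vee q_i)$ for some $i=i(j)$. The function $\xi$ has constant sign on this interval, while the $s_j$ alternate. So the indices $i(j)$ are distinct, and
$$
\sum_j\tau_j\le\sum_jr_{i(j)}\le B.
$$

**Step 3: a Jacobi matrix.** Place mass $v_j/2$ at each of $\pm\sqrt{\tau_j}$. Let $\varphi_0=1,\varphi_1,\dots,\varphi_{2K+1}$ be the orthonormal polynomials of this symmetric measure. In this basis, multiplication by the variable is a symmetric tridiagonal matrix $\mathcal J$, with zero diagonal and off-diagonal entries $a_1,\dots,a_{2K+1}>0$. Its eigenvalues are $\pm\sqrt{\tau_j}$, so
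$$
\sum_la_l^2=\tfrac12\operatorname{tr}\mathcal J^2=\sum_j\tau_j\le B.\tag{9}
$$

The function $s(\pm\sqrt{\tau_j})=s_j$ is even and has norm one. By (8) and parity, it is orthogonal to every $\varphi_l$ except $\varphi_{2K}$. Thus $s=\pm\varphi_{2K}$, and
$$
\Big|\sum_jv_js_j\cos(t\sqrt{\tau_j})\Big|=\big|(e^{it\mathcal J})_{2K,0}\big|.
$$

**Step 4: exponential weights.** Fix $y\ge0$. Put $b_0=0$ and $b_l=b_{l-1}+\operatorname{arsinh}(y/2a_l)$. Let $\tilde{\mathcal J}=\mathcal D\mathcal J\mathcal D^{-1}$, where $\mathcal D=\operatorname{diag}(e^{b_l})$.

The antisymmetric part of $\tilde{\mathcal J}$ is tridiagonal with off-diagonal entries $\pm y/2$, so its norm is at most $y$. Differentiating $\|e^{it\tilde{\mathcal J}}z\|^2$ in $t$, for a fixed vector $z$, gives $\|e^{it\tilde{\mathcal J}}\|\le e^{ty}$. Hence
$$
\big|(e^{it\mathcal J})_{2K,0}\big|\le e^{ty-b_{2K}}.
$$

For $c>0$, the function $a\mapsto\operatorname{arsinh}(c/\sqrt a)$ has derivative $-c/(2a\sqrt{a+c^2})$, so it is decreasing and convex. Jensen's inequality and (9) therefore yield
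$$
b_{2K}\ge2K\operatorname{arsinh}\Big(y\sqrt{\frac K{2B}}\Big).
$$
Take $y=\sqrt{2B/K}\,\sinh u$. Then
$$
|I|\le\Delta\exp\Big(2K\Big[t\sqrt{\frac B{2K^3}}\,\sinh u-u\Big]\Big).
$$
Minimizing over $u\ge0$ proves the lemma. ∎

### D.4 Proof of Lemma 4

Couple $N$ with independent $X_i\sim\mathsf{Poi}(\lambda_i)$, where $\lambda_i=np_i$, so that $\mathbb E\|N-X\|_1\le\sqrt n$. Since $W(N,P)\le W(X,P)+\|N-X\|_1$, it suffices to treat $X$. Let $X'$ be an independent copy of $X$.

By the triangle inequality, the symbols with $\lambda_i>n^{2/3}$ contribute at most
$$
\sum\mathbb E|X_i-X_i'|\le\sum\sqrt{2\lambda_i}\le\sqrt2\,n^{2/3}.
$$

For the other symbols, let $v_j=\sum_i\operatorname{Var}\mathbb 1(X_i>j)=\sum_i\mathbb P(X_i'\le j<X_i)$. Then
$$
\sum_j\sqrt{j+1}\,v_j\le\sum_i\mathbb E\big[\sqrt{X_i}\,|X_i-X_i'|\big]\le\sqrt2\,n.
$$
Put $L=\lceil2n^{2/3}\rceil$. By Cauchy–Schwarz, the terms with $j<L$ contribute at most
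$$
\sum_{j<L}\sqrt{v_j}\lesssim(n\sqrt L)^{1/2}\lesssim n^{2/3}.
$$
The terms with $j\ge L$ contribute at most $2\sum_i\mathbb E(X_i-L)_+\le2\sum_i\lambda_i/(L-\lambda_i)\le2n^{1/3}$. ∎

### D.5 Proof of Lemma 5

Let $F(z)=f(z^2)$, so that $\|F\|_1\lesssim n^{3/2}$. Fix a real even Schwartz function $\beta$ with $\int\beta=1$ and $\hat\beta$ supported on $[-1,1]$. Put $\beta_\sigma(z)=\sigma\beta(\sigma z)$ and $G=F*\beta_\sigma$. With $(j)_k$ denoting the falling factorial, define
$$
c_j(t)=\sum_{k=0}^j\frac{(-t^2)^k(j)_k}{(2k)!},\qquad\phi(j)=\frac1{2\pi}\int_{-\sigma}^\sigma\hat G(t)\,c_j(t)\,dt.
$$

**Property 1.** For $X\sim\mathsf{Poi}(\lambda)$ we have $\mathbb Ec_X(t)=\cos(t\sqrt\lambda)$. Hence $g(\lambda)\triangleq\mathbb E\phi(X)=G(\sqrt\lambda)$. The claim follows from $|F(z+u)-F(z)|\le2|zu|+u^2$.

**Property 3.** Comparing coefficients gives $c_j''-\frac t2c_j'+jc_j=0$. So $u(t)=e^{-t^2/8}c_j(t)$ solves
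$$
u''+ju=\Big(\frac{t^2}{16}-\frac14\Big)u,\qquad u(0)=1,\quad u'(0)=0.
$$
We use the classical transformation-operator argument. With $z=\sqrt j$,
$$
u(t)=\cos(zt)+\int_0^t\frac{\sin(z(t-s))}z\Big(\frac{s^2}{16}-\frac14\Big)u(s)\,ds.
$$
As a function of $z$, the ratio $\sin(zr)/z$ is the Fourier transform of an even measure of mass $r$ on $[-r,r]$. For $0\le s\le t\le\sigma$, the factor in parentheses has modulus at most $\sigma^2/4$.

The $l$-th term of the Picard series is therefore the transform of an even measure on $[-t,t]$, independent of $j$, with norm at most $(\sigma t/2)^{2l}/(2l)!$. Summing over $l$ and restoring the factor $e^{t^2/8}$, we see that $c_j(t)$ is the cosine transform at $\sqrt j$ of a measure on $[-t,t]$ with norm at most $e^{\sigma^2}$. Integrating against $\hat G$ proves the claim.

**Property 2.** For real $z$ we have $|F'(z)|\le2|z|$ almost everywhere. Thus
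$$
|G'(z)|\lesssim|z|+1/\sigma,\qquad|G''(z)|\lesssim\sigma|z|+1,\qquad G'(0)=0.
$$
It follows that $g'(z^2)=G'(z)/(2z)$ is bounded on the real line by a universal constant. This function is entire of exponential type at most $\sigma$. By the Phragmén–Lindelöf principle, $|g'(z^2)|\lesssim e^{\sigma|\operatorname{Im}z|}$.

Now $e^\lambda g'(\lambda)=\sum_j(\phi(j+1)-\phi(j))\lambda^j/j!$. For $j=0$, evaluate at $\lambda=0$. For $j\ge1$, Cauchy's formula on $|\lambda|=j$ and Stirling's formula give
$$
|\phi(j+1)-\phi(j)|\lesssim\sqrt j\int_{-\pi}^\pi\exp\Big(-2j\sin^2\frac\theta2+\sigma\sqrt j\,\Big|\sin\frac\theta2\Big|\Big)d\theta\lesssim e^{\sigma^2/4}.
$$
The last step uses $\sigma a\le a^2+\sigma^2/4$. ∎

### D.6 Proof of Proposition 1

We isolate the lowest nonzero coefficient, as Borwein, Erdélyi and Kós (1999) do in bounding the multiplicity of a zero. We also use the fact that few symbols can have large counts.

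Suppose two histograms have the same first $K$ collision counts but are not permutations of each other. For $j\ge1$, let $a_j$ be the difference between their numbers of entries equal to $j$. Then $\sum_jj|a_j|\le2n$, and $\sum_jja_jg(j)=0$ for all $g\in\mathsf{Poly}_{K-1}$.

Let $j_0$ be the least index with $a_{j_0}\ne0$. Take $u$ from Lemma 7, with $L=\lceil(n^2/\ln n)^{1/3}\rceil$ and $\varepsilon=1/(4n)$. Set
$$
g(x)=u(x-j_0)\prod_{j>j_0+L:\ a_j\ne0}\frac{j-x}{j-j_0}.
$$
The product has at most $2n/L$ factors, so $\deg g=O((n\ln n)^{1/3})<K$. It takes values in $[0,1]$ on $[j_0,j_0+L]$. Therefore
$$
1\le j_0|a_{j_0}|\le\sum_{j>j_0}j|a_j|\,|g(j)|\le\frac{2n}{4n}=\frac12,
$$
a contradiction. ∎
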